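# An exact criterion for learning block-preserving graph patterns in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract** A block preserving graph pattern (bp-graph pattern) is a labeled graph with variables on some of its bridges and vertices. Yamasaki et al. (2009) gave three conditions on a graph class $\mathcal C$ under which the languages of such patterns were stated to be polynomial time inductively inferable from positive data. In this paper, we strengthen and correct their theorem. Firstly, we show that over an infinite vertex alphabet two of the conditions can be removed, and that the third, tractability of list isomorphism for blocks, is necessary and sufficient. The same criterion holds over every finite alphabet with at least two labels, for the patterns which leave some label unused. Secondly, we show that this restriction cannot be dropped. Over every finite vertex alphabet, finding a minimally generalized pattern is NP-hard on a class of bounded treewidth, so that the earlier theorem fails unless P = NP. As an application, we determine the learnable classes among those closed under topological minors. We also prove that matching is NP-complete for variables with three ports, which settles a problem posed by Yamasaki et al.

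**Keywords** Graph-structured pattern · Inductive inference · Minimal language problem · List isomorphism · Graph minor

## 1 Introduction

Chemical compounds, markup documents and many other data are graphs, and a common aim of graph mining is to describe a set of graphs by a pattern. A frequent subgraph records one shared substructure (Horváth et al. 2006). A pattern with variables (Uchida et al. 1995) also records how several substructures are connected. Yamasaki et al. (2009) introduced *bp-graph patterns*, in which the variables lie outside the blocks, and studied their languages in the learning model of Angluin (1980) and Shinohara (1982).

Let $\Lambda$ and $\Delta$ be the alphabets of vertex labels and edge labels, and let $\mathcal L(\mathcal C)$ be the class of bp-graph pattern languages whose blocks come from a graph class $\mathcal C$. The main theorem of Yamasaki et al. (their Theorem 3) states that $\mathcal L(\mathcal C)$ is polynomial time inductively inferable from positive data under the following conditions.

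- **(C1)** $\mathcal C$ consists of connected graphs and is closed under connected induced subgraphs.
- **(C2)** $\mathcal C$ has infinitely many biconnected members, or $\Delta$ is infinite.
- **(C3)** Isomorphism of blocks in $\mathcal C$, with a list of permitted partners for each vertex, is decidable in polynomial time.

The problem in (C3) is known as *list isomorphism*. Lubiw (1981) proved that it is NP-complete. Klavík et al. (2021) proved that it remains so on cubic graphs, and solved it for planar graphs, graphs of bounded treewidth and other classes. Learning algorithms of the same kind are known for tree patterns (Shoudai et al. 2001) and series parallel patterns (Takami et al. 2009). Matching of tree patterns is polynomial for variables with two ports and NP-complete for variables with four (Miyahara et al. 2000; Shoudai et al. 2018). Yamasaki et al. left the case of three ports open.

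In this paper, we replace their sufficient condition by an exact one. We call a pattern *proper* if some label in $\Lambda$ does not occur in it. When $\Lambda$ is infinite, every pattern is proper. Our main results are the following.

1. For $|\Lambda|\ge2$ and arbitrary $\Delta$ and $\mathcal C$, the languages of proper patterns are polynomial time inferable **if and only if** (C3) holds (Theorem 4). Neither (C1) nor (C2) is needed.
2. For **every** finite $\Lambda$, there is a class satisfying (C1)–(C3) for which finding a minimally generalized pattern is NP-hard (Theorem 5). Hence Theorems 2 and 3 of Yamasaki et al. fail for every finite $\Lambda$, unless P = NP.

Thus, if P ≠ NP, the earlier theorem is valid precisely for infinite vertex alphabets, and for these Theorem 4 removes two of its hypotheses and proves the converse. We deduce that, for a class closed under topological minors, the languages of proper patterns are polynomial time inferable exactly when the class excludes a minor (Corollary 1). With three ports, matching and inference are hard even for trees (Theorem 2 and Corollary 2).

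Section 2 gives the definitions. In Sect. 3, we study the matching problem. In Sect. 4, we give the learning algorithm and prove the criterion. In Sect. 5, we prove the hardness result for finite alphabets, and in Sect. 6 we state what remains open.

## 2 Block preserving graph patterns and inductive inference

An alphabet is either $\{1,\dots,m\}$ with $m\ge1$ or the set of all positive integers. Graphs are finite, simple and connected, with vertex labels in $\Lambda$ and edge labels in $\Delta$. Isomorphisms preserve labels. A *block* is a maximal biconnected subgraph with at least three vertices, and a *bicomponent* is a block or a bridge. Let $\mathcal C$ be any class of unlabeled graphs. We denote by $\mathcal G[\mathcal C]$ the set of graphs all of whose blocks belong to $\mathcal C$.

**Definition 1 (Pattern)** A *bp-graph pattern*, or simply a *pattern*, is a graph in which some bridges are declared to be *bridge variables* and some vertices are declared to be *open*. A bridge variable has no label, and both of its ends are open. Each open vertex carries a *terminal variable*. The *ports* of a variable are its one or two vertices. The remaining vertices are *closed*, and the remaining bicomponents are *constant*.

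Yamasaki et al. do not require terminal variables at the ends of a bridge variable. Adding them does not change the language, since the bridge variable can absorb anything attached there. We identify graphs with patterns which have no open vertex.

**Definition 2 (Substitution)** A *substitution* $\theta$ for $p$ assigns to each variable a pattern, called its *part*, which contains the ports of the variable with their labels. Apart from their ports, the parts are disjoint from $p$ and from each other. The part of a terminal variable may be a single vertex. The pattern $p\theta$ is obtained by replacing all variables with their parts. A vertex is open in $p\theta$ if it is open in some part. We write $q\preceq p$ if $q\cong p\theta$ for some $\theta$.

Substitutions can be composed, so $\preceq$ is transitive. The bicomponents of $p\theta$ are the constant bicomponents of $p$ and the bicomponents of the parts. A closed vertex of $p$ gains no neighbor in $p\theta$.

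Let $\mathcal P[\mathcal C]$ be the set of patterns whose blocks belong to $\mathcal C$, and $\mathcal P^*[\mathcal C]$ the set of proper ones. The language of $p$ is
$$L(p)=\{G\in\mathcal G[\mathcal C]\mid G\preceq p\}.$$
We say that $p$ *matches* $G$ if $G\in L(p)$, and *covers* a set $S$ if $S\subseteq L(p)$. The languages of the patterns in $\mathcal P[\mathcal C]$ and $\mathcal P^*[\mathcal C]$ form the classes $\mathcal L(\mathcal C)$ and $\mathcal L^*(\mathcal C)$, respectively. The two classes coincide when $\Lambda$ is infinite.

In the rest of this section, $\mathcal L$ is the class of languages of a set $\mathcal P$ of patterns.

**Definition 3 (Angluin 1980; Shinohara 1982)** The class $\mathcal L$ is *polynomial time inferable* from positive data if a deterministic machine behaves as follows on every enumeration, with repetitions allowed, of every $L\in\mathcal L$.

1. After each example it outputs a guess in $\mathcal P$, in time polynomial in the total size of the examples read.
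2. The guess covers all examples read.
3. The guess is changed only when it does not match the new example.
4. The guesses converge to a pattern with language $L$.

Yamasaki et al. obtain their machine by the method of Angluin and Shinohara, which rests on the following problem.

**Minimal Language (MINL) Problem for $\mathcal L$**
**Input:** A nonempty finite set $S$ contained in some language in $\mathcal L$.
**Output:** A pattern $p\in\mathcal P$ which is *minimal* for $S$, that is, $p$ covers $S$ and no $q\in\mathcal P$ satisfies $S\subseteq L(q)\subsetneq L(p)$.

The next observation is standard.

**Lemma 1** *Every guess of a machine as in Definition 3 is minimal for the set of examples read. In particular, if $\mathcal L$ is polynomial time inferable, then its MINL problem is solvable in polynomial time.*

*Proof* Suppose that the guess after reading $S$ is $p$, and that $S\subseteq L(q)\subsetneq L(p)$. Continue the input to an enumeration of $L(q)$. The machine never changes its guess, so it does not infer $L(q)$. □

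## 3 The matching problem for BP-graph patterns

### 3.1 Matching and list isomorphism

We compare the following two problems.

**Matching Problem for $\mathcal P[\mathcal C]$**
**Input:** $p\in\mathcal P[\mathcal C]$ and $G\in\mathcal G[\mathcal C]$.
**Problem:** Is $G$ in $L(p)$?

**List Isomorphism**
**Input:** Graphs $F$ and $F'$, and a set $CS(v)\subseteq V(F)$ for every $v\in V(F')$.
**Problem:** Is there an isomorphism $\psi:F\to F'$ with $u\in CS(\psi(u))$ for all $u$?

Condition (C3) says that List Isomorphism is solvable in polynomial time when $F$ and $F'$ are labeled blocks from $\mathcal C$.

Our reductions mark vertices without using extra labels. A *tag of size $k$* at a vertex $v$ consists of a new closed vertex, its *center*, adjacent to $v$ and to $k-1$ new closed leaves. All its labels are 1. Suppose that in $G$ the tagged vertices have degree at least 2, and that every vertex other than a center has degree smaller than all tag sizes in use. Closed vertices keep their degrees, so a match sends the center and leaves of a tag of $p$ to those of a tag of the same size in $G$. Consequently, a vertex with a tag of size $k$ is sent to a vertex with a tag of size $k$.

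**Theorem 1** *Let $\Lambda$, $\Delta$ and $\mathcal C$ be arbitrary.*

1. *If (C3) holds, then the matching problem for $\mathcal P[\mathcal C]$ is solvable in polynomial time.*
2. *If matching is solvable in polynomial time for the patterns in $\mathcal P[\mathcal C]$ whose vertices all have label 1, then List Isomorphism is solvable in polynomial time on $\mathcal G[\mathcal C]$. In particular, (C3) holds.*

*Proof* (1) This is the algorithm of Yamasaki et al., which we recall to show that it does not need (C1). Root $p$ at a fixed vertex $r$, and try every root $s$ of $G$. Let $p[u]$ consist of $u$ and everything that $u$ separates from $r$, with $p[r]=p$. Let $\mathcal B(u)$ be the set of bicomponents of $p[u]$ which contain $u$. We use the same notation in $G$. Write $u\sqsubseteq v$ if $p[u]$ matches $G[v]$ with $u$ sent to $v$.

Then $u\sqsubseteq v$ if and only if $u$ and $v$ have the same label and there is an injection $\iota:\mathcal B(u)\to\mathcal B(v)$, surjective if $u$ is closed, with the following properties.

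- For every constant $b\in\mathcal B(u)$, some isomorphism $\psi:b\to\iota(b)$ satisfies $\psi(u)=v$ and $w\sqsubseteq\psi(w)$ for all $w\ne u$.
- For every bridge variable $b=uu'$ in $\mathcal B(u)$, there are a vertex $w\ne v$ of $\iota(b)$ and a vertex $v'$ of $G[w]$ with $u'\sqsubseteq v'$.

Indeed, a bridge variable takes the branch starting with $\iota(b)$, except for the vertices strictly below $v'$, and the terminal variable at $u$ takes the unused branches. We compute $\sqsubseteq$ bottom-up by (C3) and bipartite matching, and accept if $r\sqsubseteq s$ for some $s$.

(2) We may assume that $F$ and $F'$ both have $n\ge2$ vertices and equally many edges. Remove from $CS(v)$ the vertices whose label differs from that of $v$, and then give all vertices label 1. Let $V(F)=\{u_1,\dots,u_n\}$. Form $p$ from $F$ by opening all vertices and attaching a tag of size $2n+i$ to $u_i$. Form $G$ from $F'$ by attaching to each $v$ a tag of size $2n+i$ for every $u_i\in CS(v)$.

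A list isomorphism gives a match, in which the terminal variables take the unused tags. Conversely, a match embeds $F$ in $F'$ and respects the lists. The numbers of vertices and edges agree, so the embedding is an isomorphism. □

### 3.2 Classes with an excluded minor

For our applications we need (C3) for classes with an excluded minor. Klavík et al. raised this case as a question in the preprint of their paper. It follows from Grohe's Definable Structure Theorem, by dynamic programming of the kind they use for bounded treewidth. We write $N(A)$ for the set of vertices outside $A$ which have a neighbor in $A$.

An *ordered treelike decomposition* of a connected graph $F$ is an acyclic digraph with vertex sets $\sigma(t),\alpha(t)\subseteq V(F)$ for every node $t$. Put $\gamma(t)=\sigma(t)\cup\alpha(t)$. The *bag* $\beta(t)$ is $\gamma(t)$ minus the sets $\alpha(u)$ of the children $u$ of $t$. Every bag carries a linear order, and the following conditions hold.

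- **(T1)** Some node has $\sigma(t)=\emptyset$ and $\alpha(t)=V(F)$.
- **(T2)** $\alpha(t)\cap\sigma(t)=\emptyset$ and $N(\alpha(t))\subseteq\sigma(t)$.
- **(T3)** If $u$ is a child of $t$, then $\alpha(u)\subseteq\alpha(t)$ and $\gamma(u)\subseteq\gamma(t)$.
- **(T4)** Two children $u,u'$ of a node either have the same $\sigma$ and $\alpha$, or satisfy $\gamma(u)\cap\gamma(u')=\sigma(u)\cap\sigma(u')$.

Grohe proved that such decompositions are definable in fixed-point logic on every class with an excluded minor. We use only the following consequence of definability.

**Proposition 1 (Grohe 2012, 2017)** *For every fixed $h$, a polynomial time algorithm assigns an ordered treelike decomposition to each $K_h$-minor-free graph, in such a way that every isomorphism of graphs induces an isomorphism of their ordered decompositions.*

**Lemma 2** *For every fixed $h$, List Isomorphism is solvable in polynomial time on $K_h$-minor-free graphs.*

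*Proof* Compute the decompositions of $F$ and $F'$, ignoring labels. Call $A\subseteq V(F)$ a *region* if it is a component of the subgraph induced by some $\alpha(t)$. By acyclicity, we can choose $t$ so that $A$ is not a component of $\alpha(u)$ for any child $u$ of $t$. Put $X_A=N(A)\cup(A\cap\beta(t))$. Since $N(A)\subseteq\sigma(t)\subseteq\beta(t)$, we have $X_A\subseteq\beta(t)$.

For a child $u$, the set $\sigma(u)$ lies in $\gamma(t)$ by (T3), and meets the set $\alpha(u')$ of no child $u'$ by (T2) and (T4). Thus $\sigma(u)\subseteq\beta(t)$, and $\alpha(u)$ is a union of components of $F-\beta(t)$. Each component of $A\setminus X_A$ is a component of $F-\beta(t)$ and meets some $\alpha(u)$. It is therefore a region, and it differs from $A$ by the choice of $t$. Starting with $V(F)$, we obtain a tree of at most $|V(F)|$ regions.

Let $\Phi_A$ consist of the restrictions to $X_A$ of the order-preserving bijections from $\beta(t)$ to bags of $F'$. This set has polynomial size. By Proposition 1, it contains the restriction of every isomorphism $F\to F'$.

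A *state* is a triple $(A,\varphi,A')$ in which $\varphi\in\Phi_A$ and $A'$ is a component of $F'-\varphi(N(A))$, with $N(A')=\varphi(N(A))$ and $\varphi(A\cap X_A)\subseteq A'$. Working bottom-up, we accept a state if both of the following hold.

- The map $\varphi$ is an isomorphism between the subgraphs induced by $X_A$ and $\varphi(X_A)$, and it respects the lists.
- The components of $A\setminus X_A$ can be paired bijectively with those of $A'\setminus\varphi(X_A)$, so that each pair occurs in an accepted state $(A_i,\varphi_i,A_i')$ with $\varphi_i=\varphi$ on $N(A_i)$.

The second condition is a bipartite matching problem. By induction, an accepted state extends to a list isomorphism from $A\cup N(A)$ onto $A'\cup N(A')$, since the extensions for the components agree with $\varphi$ and no edge joins two components. Conversely, if $\psi$ is a list isomorphism, then all states $(A,\psi|_{X_A},\psi(A))$ are accepted, again by induction. Hence the answer is positive exactly when some state with $A=V(F)$ is accepted. □

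### 3.3 Variables with three ports

In this subsection and in Corollary 2, we also allow a triangular block to be declared a variable. Its three vertices are its ports and are open, and its part must contain all three. Such triangles need not belong to $\mathcal C$.

**Theorem 2** *For all $\Lambda$ and $\Delta$, the matching problem for patterns whose variables have at most three ports is NP-complete, even if the pattern is outerplanar and the graph is a tree.*

*Proof* A substitution is a certificate, so the problem is in NP. We reduce from satisfiability of CNF formulas in which each variable occurs twice positively and once negatively. Any formula can be put in this form by giving each occurrence its own variable, joining the copies by a cycle of implications (Tovey 1984), and negating variables where necessary.

We use a mark $\rho$, one mark for each clause, and marks $x^1,x^2$ for each Boolean variable $x$. Marks are realized by tags of distinct, sufficiently large sizes.

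The tree $G$ has a root marked $\rho$, with one child for each occurrence of a literal. Each occurrence has a child marked with its clause. The $i$-th positive occurrence of $x$ also has a child marked $x^i$. The negative occurrence of $x$ has two further children, marked $x^1$ and $x^2$.

The pattern $p$ has an open vertex $r$ marked $\rho$. For each $x$, it has a variable $h_x$ whose ports are $r$ and two new vertices marked $x^1$ and $x^2$. For each clause, it has a bridge variable from $r$ to a new vertex marked with that clause.

Given a satisfying assignment, give to $h_x$ the branches of the false occurrences of $x$, and to each clause the branch of one of its true occurrences. The terminal variable at $r$ takes the remaining branches. This yields a match.

Conversely, a match sends $r$ to the root, and no branch contains ports of two different variables joined to $r$. Set $x$ true if $h_x$ has a port in the branch of the negative occurrence of $x$. Otherwise set $x$ false; then $h_x$ has ports in both positive branches. In either case $h_x$ occupies every false occurrence of $x$. Hence each clause uses a true occurrence. □

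## 4 A criterion for polynomial time inference

### 4.1 An algorithm for the minimal language problem

For a pattern $q$ and a label $\ell$, we define a graph $q^\ell\in L(q)$. Subdivide every bridge variable by a new vertex labeled $\ell$, attach a new leaf labeled $\ell$ to every open vertex of $q$, give the new edges label 1, and close all vertices.

Unused edge labels or blocks serve as markers in Shoudai et al. (2001) and Yamasaki et al. (2009). We use a vertex label because no vertex of a pattern which omits it can be sent into a marker.

**Lemma 3** *If $\ell$ does not occur in $p$ and $q^\ell\in L(p)$, then $q\preceq p$.*

*Proof* Write $q^\ell=p\theta$. The new vertices have label $\ell$, so they are not vertices of $p$. Each of them therefore lies in exactly one part, together with all its incident edges. We undo the construction inside that part. A subdividing vertex is replaced with a bridge variable, whose ends are opened. A new leaf is deleted, and its neighbor is opened. The modified parts are patterns with the same ports, and they form a substitution $\theta'$ with $p\theta'=q$. □

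Fix a graph $G_0\in\mathcal G[\mathcal C]$. The following refinement operators are those of Yamasaki et al., adapted to Definition 1. New labels and bicomponents are taken from $G_0$, and all new vertices are open.

- **(R1)** Join a new vertex to an open vertex by a bridge variable.
- **(R2)** Subdivide a bridge variable into two bridge variables.
- **(R3)** Replace a bridge variable $uv$ with a constant bicomponent, identifying $u$ and $v$ with two of its vertices which have the respective labels.
- **(R4)** Close an open vertex which is not an end of a bridge variable.

**Lemma 4** *If $G_0\preceq q\preceq p$ and $q\not\cong p$, then one application of an operator turns $p$ into a pattern $p'$ with $q\preceq p'$.*

*Proof* Write $q=p\theta$. All labels and constant bicomponents of $q$ occur in $G_0$.

Let $Q$ be the part of a bridge variable $uv$. If a vertex $w$ separates $u$ from $v$ in $Q$, apply (R2) with the label of $w$, and split $Q$ at $w$. Otherwise $u$ and $v$ lie in a common bicomponent $B$ of $Q$. If $B$ is constant, apply (R3), and add the piece of $Q$ hanging at each vertex of $B$ to the part of the terminal variable there.

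In the remaining case, $B$ is the bridge variable $uv$ itself, for every $uv$. After moving the hanging pieces to the terminal variables, we may assume that $\theta$ leaves all bridge variables unchanged. If the part $Q$ of the terminal variable at $u$ has a vertex $w\ne u$, apply (R1), and let $Q$ be the part of the new variable $uw$. Otherwise $q$ arises from $p$ by closing at least one vertex, and (R4) applies. □

**Algorithm** MINL\*
**Input:** a finite set $S\subseteq\mathcal G[\mathcal C]$ whose members share a vertex label;

1. Let $G_0$ be a graph in $S$ with the fewest vertices, and put $N=|V(G_0)|$.
2. Let $p$ be a single open vertex with a shared label.
3. While some operator turns $p$ into a proper pattern which covers $S$, apply it.
4. Output $p$.

**Theorem 3** *For $|\Lambda|\ge2$ and every $\mathcal C$, the algorithm solves the MINL problem for $\mathcal L^*(\mathcal C)$, using $O(N^3|S|)$ matching tests and polynomial additional time.*

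*Proof* The current pattern is always proper and covers $S$, so it has at most $N$ vertices. Every operator increases the positive integer
$$2|V(p)|-\#\{\text{bridge variables}\}+\#\{\text{closed vertices}\},$$
which is at most $3N$. Hence there are at most $3N$ rounds.

Each round has $O(N^2)$ candidates of types (R1), (R2) and (R4). In the whole run $O(N)$ bridge variables are created, and each has $O(N^2)$ candidates of type (R3). A rejected candidate of this type need not be tested again: applying it later gives a refinement of the pattern already rejected. Thus $O(N^3)$ candidates are tested.

Let $p$ be the output, and let $q$ be proper with $S\subseteq L(q)\subseteq L(p)$. Choose a label $\ell$ which does not occur in $p$. Since $q^\ell\in L(p)$, Lemma 3 gives $q\preceq p$. If $q\not\cong p$, Lemma 4 gives a refinement $p'$ with $q\preceq p'$. It covers $S$, and it is proper because its labels occur in $q$. This contradicts termination. □

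### 4.2 A necessary and sufficient condition

For a proper pattern $p$, we define a finite set $T(p)\subseteq L(p)$. If $\Lambda$ is finite, let $T(p)=\{p^\ell\mid\ell\in\Lambda\}$. Otherwise, let $T(p)=\{p^\ell,p^{\ell'}\}$ for two distinct labels which do not occur in $p$.

**Lemma 5** *If $T(p)\subseteq S\subseteq L(p)$, then every pattern which is minimal for $S$ in $\mathcal P^*[\mathcal C]$ has language $L(p)$.*

*Proof* Let $q$ be such a pattern. It omits a label $\ell$ with $p^\ell\in T(p)$. For finite $\Lambda$ this holds because $q$ is proper, and for infinite $\Lambda$ because $q$ matches $p^{\ell'}$. Lemma 3 gives $p\preceq q$. Hence $S\subseteq L(p)\subseteq L(q)$, and minimality gives equality. □

We can now prove our main theorem.

**Theorem 4** *Let $|\Lambda|\ge2$, and let $\Delta$ and $\mathcal C$ be arbitrary. The following statements are equivalent.*

1. *$\mathcal L^*(\mathcal C)$ is polynomial time inferable from positive data.*
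2. *The matching problem for $\mathcal P[\mathcal C]$ is solvable in polynomial time.*
3. *$\mathcal C$ satisfies (C3).*

*In particular, for infinite $\Lambda$, the whole class $\mathcal L(\mathcal C)$ is polynomial time inferable if and only if (C3) holds.*

*Proof* (3)⇒(2) is Theorem 1(1).

(2)⇒(1). The machine runs MINL\* on the first example. Afterwards it keeps its guess if the guess matches the new example, and otherwise runs MINL\* on all examples read. A minimal pattern remains minimal for any larger set which it covers, so every guess is minimal. By Lemma 5, the guess is correct once $T(p)$ has appeared, where $L(p)$ is the target. It is never changed after that.

(1)⇒(3). By Theorem 1(2), it suffices to decide whether a proper pattern $p$ matches a graph $G$. Let $a$ be a vertex label of $p$. If $a$ does not occur in $G$, reject. Otherwise give the machine the graphs in $T(p)$, followed by $G$. All these graphs belong to the language of a single open vertex labeled $a$, so the machine answers in polynomial time.

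By Lemmas 1 and 5, its guess after $T(p)$ has language $L(p)$. By conditions 2 and 3 of Definition 3, this guess survives the example $G$ if and only if $G\in L(p)$. □

**Corollary 1** *Let $|\Lambda|\ge2$, and let $\mathcal C$ be closed under connected topological minors. If $\mathcal C$ excludes some graph as a minor, then $\mathcal L^*(\mathcal C)$ is polynomial time inferable. Otherwise it is not, unless P = NP.*

*Proof* The first statement follows from Lemma 2 and Theorem 4.

A minor of maximum degree at most 3 is also a topological minor. Hence, in the second case, $\mathcal C$ contains all connected graphs of maximum degree at most 3. If $\mathcal L^*(\mathcal C)$ were polynomial time inferable, Theorems 4 and 1(2) would solve List Isomorphism in polynomial time on connected cubic graphs. Bipartite matching of components would then solve it on all cubic graphs. That problem is NP-complete by Klavík et al. (2021), whose vertex colors can be absorbed into the lists. □

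**Corollary 2** *Let $|\Lambda|\ge2$. If variables may have three ports, then the languages of proper patterns are not polynomial time inferable for any $\mathcal C$, unless P = NP.*

*Proof* In the definition of $q^\ell$, replace a variable with three ports by a new vertex labeled $\ell$ adjacent to its ports. This vertex lies in one part with its three edges, so the proofs of Lemmas 3 and 5 remain valid. As in Theorem 4, an inference machine would decide matching for proper patterns. The instances in Theorem 2 use only label 1 and have no constant block. □

## 5 The minimal language problem over finite alphabets

### 5.1 A small counterexample

We first show where the argument of Yamasaki et al. breaks down. Let $|\Lambda|=|\Delta|=1$, and let $\mathcal C$ be the class of connected outerplanar graphs. Take a cycle $v_0v_1v_2v_3$ with a bridge variable from $v_0$ to a leaf. Let $p$ be this pattern with only $v_1$ closed, and $q$ the same pattern with only $v_2$ closed.

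A graph is in $L(p)$ if and only if one of its blocks is a 4-cycle containing both a cutpoint and a non-cutpoint, since two such vertices can then be chosen adjacent. For $L(q)$, they must be opposite. Thus $L(q)\subseteq L(p)$, and a 4-cycle with leaves at two opposite vertices shows that the inclusion is strict. Nevertheless, $q\not\preceq p$. Inclusions which depend on a case distinction in this way are familiar from XPath patterns (Miklau and Suciu 2004).

Let $S$ consist of a 4-cycle with one pendant edge, and a 4-cycle with pendant triangles at three of its vertices. Both $p$ and $q$ cover $S$. Steps 1–3 of the MINL algorithm of Yamasaki et al. can produce the cycle with its bridge variable. Step 4 deletes terminal variables in an unspecified order. If it begins at $v_1$, it returns a pattern with language $L(p)$, which is not minimal. This contradicts their Lemma 8.

We now show that no polynomial time algorithm can repair this in general, unless P = NP. The idea is to encode the two truth values of a Boolean variable by two subpatterns which match the same graphs, but match them by automorphisms of different parities. One parity constraint then tests the clauses. Omitting any requirement from a subpattern makes the constraint vacuous, and so strictly enlarges the language.

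### 5.2 A permutation group for truth values

Fix $\Lambda=\{1,\dots,m\}$. All objects in this subsection have size depending only on $m$. The construction by valuation functions is adapted from work on extending partial automorphisms (Hodkinson and Otto 2003; Evans et al. 2020).

Let $D=\mathbb Z_4\times\mathbb Z_4$, let $\tau$ exchange the two coordinates, and put $d_0=(1,0)$ and $d_1=(1,2)$. Then
$$d_b=d_{1-b}+2\tau d_{1-b}\qquad(b=0,1).\tag{1}$$

Let $I=\{0,\dots,m\}\times\{0,1\}$. Let $E$ be the set of pairs $(k,\zeta)$ with $\zeta\subset I$, $|\zeta|=m-1$ and $k\in I\setminus\zeta$. Put $\Omega=I\times D^E$. We write a *point* $x\in\Omega$ as $(\bar x,\varphi_x)$ and call $\bar x$ its *base*. The points with a given base form a *fiber*. A set $U$ of points is *transversal* if their bases are distinct, and $\bar U$ denotes the set of these bases.

For a transversal set $Z\cup\{x\}$ with $|Z|=m-1$ and $x\notin Z$, define
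$$f(x,Z)=\sum_{w\in Z\cup\{x\}}\varphi_w(\bar x,\bar Z).$$
Within one transversal set, different pairs $(x,Z)$ use different arguments $(\bar x,\bar Z)$, and each sum has $m$ terms. This gives the following fact.

**(F)** A transversal set with given bases can be chosen so that $f$ takes any prescribed values on it, even if $m-1$ of its points are given in advance.

A *simplex* is a transversal set $U$ of $m+1$ points. Its *angle* at a pair $\{x,y\}\subseteq U$ is $\pm(f(x,Z)-f(y,Z))$, where $Z=U\setminus\{x,y\}$. A simplex has *type* $a\in D$ if all its angles are $\pm a$. By (F), every type occurs.

Let $K$ be the group of permutations $g$ of $\Omega$ which map fibers onto fibers and have a *sign* $\chi(g)\in\mathbb Z_2$ with the following property. Whenever a simplex $U$ has angle $\pm a$ at $\{x,y\}$, the simplex $gU$ has angle $\pm\tau^{\chi(g)}a$ at $\{gx,gy\}$. Since $\tau d_0\ne\pm d_0$, the sign is unique, and $\chi$ is a homomorphism.

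**Lemma 6** *Let $\psi:U\to U'$ be a bijection of transversal sets, and let $\varepsilon\in\mathbb Z_2$. Suppose that $|U|\le m$, or that $U$ and $U'$ are simplices of types $a$ and $\tau^\varepsilon a$. Then $\psi$ extends to an element of $K$ of sign $\varepsilon$.*

*Proof* Every permutation of $I$ acts naturally on $\Omega$ and preserves $f$. The map $(i,\varphi)\mapsto(i,\tau\circ\varphi)$ belongs to $K$ and has sign 1. After composing with these maps, we may assume that $\varepsilon=0$ and that $\psi$ preserves bases.

Let $Z\subseteq U$ have $m-1$ points, and put $\zeta=\bar Z$. The set $U\setminus Z$ has at most two points, and if it has two, $\psi$ preserves their angle. Hence there are $s_\zeta\in\{1,-1\}$ and $t_\zeta\in D$ such that
$$f(\psi x,\psi Z)=s_\zeta f(x,Z)+t_\zeta\qquad(x\in U\setminus Z).\tag{2}$$
For all other $\zeta$, put $s_\zeta=1$ and $t_\zeta=0$. We define $g(i,\varphi)=(i,\varphi')$ by
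$$\varphi'(k,\zeta)=s_\zeta\,\varphi(k,\zeta)+r_i(k,\zeta),$$
with functions $r_i:E\to D$ chosen as follows. For $i\in\bar U$, choose $r_i$ so that $g=\psi$ on $U$. By (2), the equation
$$\sum_{i\in\zeta\cup\{k\}}r_i(k,\zeta)=t_\zeta$$
then holds whenever $\zeta\cup\{k\}\subseteq\bar U$. For every other pair $(k,\zeta)$, the sum has a term with $i\notin\bar U$, and we choose these terms so that it holds as well. Now $f(gx,gZ)=s_{\bar Z}f(x,Z)+t_{\bar Z}$ wherever $f$ is defined. Therefore $g$ preserves all angles. □

A *coloring* is a map $Y:\Omega\to\{0,\dots,m\}$. A simplex is *rainbow* if it has all $m+1$ colors. A coloring is *good* if it has a rainbow simplex of one of the types $d_0,\tau d_0,d_1,\tau d_1$.

**Lemma 7** *For each $b\in\{0,1\}$, every good coloring has a rainbow simplex of type $d_b$ or $\tau d_b$.*

*Proof* Suppose that there is a rainbow simplex $U$ of type $d_{1-b}$ or $\tau d_{1-b}$, and write $e=d_b$. We construct a transversal set $\{w_i\mid i\in I\}$ with $\bar w_i=i$. For $y\in\{0,1\}^{m+1}$, let $W_y=\{w_{(j,y_j)}\mid0\le j\le m\}$. We require that $W_0$ have type $d_{1-b}$, and that every other $W_y$ have type $\tau^{|y|}e$, where $|y|$ is the number of ones in $y$.

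Let $Z$ consist of $m-1$ points of some $W_y$. It lies in four of these simplices, and the four pairs which complete it form a 4-cycle. Around this cycle, the required angles are $e,\tau e,e,\tau e$, or $d_{1-b},\tau e,e,\tau e$ if $W_0$ is among the four. In both cases we can choose signs so that the sum is zero, using (1) in the second. Thus there are values of $f(\cdot,Z)$ on the cycle which give these angles. By (F), the required set exists.

By Lemma 6, some $g\in K$ maps $W_0$ onto $U$. We now count as in Sperner's lemma. Call an $m$-element subset of a simplex $gW_y$ a *door* if its colors are $1,\dots,m$. Every door lies in exactly two of these simplices. A rainbow simplex has one door, and any other has zero or two. Hence the number of rainbow simplices $gW_y$ is even. So one with $y\ne0$ is rainbow, and its type is $e$ or $\tau e$. □

Fix a transversal set $Z_0$ of $m-1$ points. For a subgroup $H$ of $D$, we define a coloring $Y_H$. The points of $Z_0$ receive the colors $2,\dots,m$. Any other point $x$ receives color 1 if $Z_0\cup\{x\}$ is transversal and $f(x,Z_0)\in H$, and color 0 otherwise.

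A partial coloring $\pi$ *fits $Y$ with sign $\varepsilon$* if some $g\in K$ of sign $\varepsilon$ satisfies $Y(gx)=\pi(x)$ on the domain of $\pi$. It *fits* $Y$ if it does so with some sign. Let $\kappa_b$ be a partial coloring which gives the $m+1$ colors to the points of a simplex of type $d_b$. We call $\varepsilon$ *admissible for $b$ at $H$* if $\tau^\varepsilon d_b\notin H$.

**Lemma 8**

1. *Both $\kappa_0$ and $\kappa_1$ fit every good coloring.*
2. *$\kappa_b$ fits $Y_H$ with sign $\varepsilon$ if and only if $\varepsilon$ is admissible for $b$ at $H$.*
3. *Suppose that $\pi$ fits every good coloring. Then its domain has at most $m+1$ points. If it has at most $m$, then $\pi$ fits every good coloring with both signs. If it has $m+1$, then there are $b\in\{0,1\}$ and $\eta\in\mathbb Z_2$ such that, whenever $\pi$ fits some $Y_H$ with sign $\varepsilon$, the sign $\varepsilon+\eta$ is admissible for $b$ at $H$.*

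*Proof* By Lemma 6, $\kappa_b$ fits $Y$ with sign $\varepsilon$ exactly when $Y$ has a rainbow simplex of type $\tau^\varepsilon d_b$. Hence (1) follows from Lemma 7.

A rainbow simplex of $Y_H$ contains $Z_0$, so its angle at the points colored 0 and 1 lies outside $H$. Conversely, let $a\notin H$. By (F), there is a simplex $Z_0\cup\{x,y\}$ of type $a$ with $f(x,Z_0)=a$ and $f(y,Z_0)=0$, and it is rainbow. This proves (2).

For (3), note that each color is used only once by some good coloring: extend $\kappa_0$ with a different color. Thus $\pi$ is injective. The coloring which gives color $j$ to the fibers over $(j,0)$ and $(j,1)$ is good by (F), so the domain of $\pi$ is transversal. If it has at most $m$ points, Lemma 6 maps it into any rainbow simplex, respecting colors, with either sign.

Otherwise the domain is a simplex. Let $\pm a$ be its angle at the points colored 0 and 1. If $\pi$ fits $Y_H$ with sign $\varepsilon$, then $\tau^\varepsilon a\notin H$. Apply this to the $\tau$-invariant subgroup $H=\{(s,t)\mid s+t\text{ is even}\}$, for which $Y_H$ is good. We get $a\notin H$. The eight elements outside this subgroup are the elements $\pm\tau^\eta d_b$, so $a$ has this form, and the claim follows. □

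### 5.3 A reduction from satisfiability

We realize $n$ copies of $K$, joined by a parity constraint, inside one block. The construction combines an encoding of groups in the manner of Frucht (1939) with a parity chain in the manner of Cai et al. (1992).

**Lemma 9** *There is a constant $w=w(m)$ such that, for $n\ge2$, we can construct in time polynomial in $n$ a biconnected graph $B$ of treewidth at most $w$ with the following properties. It contains disjoint copies $\Omega_1,\dots,\Omega_n$ of $\Omega$, whose elements are called positions. The degree of a vertex determines whether it is a position. The permutations of the positions induced by automorphisms of $B$ form the group*
$$\Gamma=\{(g_1,\dots,g_n)\in K^n\mid\chi(g_1)+\dots+\chi(g_n)=0\}.$$

*Proof* Take disjoint copies $P_1,\dots,P_n$ of $\mathbb Z_2$, and put $P_0=P_n$ and $X_i=\Omega_i\cup P_{i-1}\cup P_i$. Let $J_i$ be the group of permutations of $X_i$ which act as some $g\in K$ on $\Omega_i$, add some $a\in\mathbb Z_2$ on $P_{i-1}$, and add $a+\chi(g)$ on $P_i$.

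We define a connected graph $R$ on the union of the sets $X_i$, $J_i$ and $J_i\times X_i$, by joining each $(k,x)\in J_i\times X_i$ to $k$ and to $k(x)$. Partition its vertices into the classes $\Omega_i$, $P_i$, $J_i$ and $J_i\times\{x\}$.

Consider an automorphism which preserves every class. If it sends the identity of $J_i$ to $k$, then it sends $(\mathrm{id},x)$ to $(k,x)$, and hence $x$ to $k(x)$. It therefore acts on $X_i$ as an element of $J_i$. Summing around $P_0,\dots,P_n$ shows that the signs add up to zero. Conversely, an element of $\Gamma$ gives elements $k_i\in J_i$ which agree on the shared sets $P_i$. Left multiplication by $k_i$ on $J_i$, and on the first coordinate of $J_i\times X_i$, extends them to an automorphism.

It remains to make the classes visible. Number them $1,2,\dots$ and put $M=|V(R)|$. Add a vertex $z$, and join each vertex of class $j$ to $z$ by $Mj$ new paths of length 2. The resulting graph $B$ is biconnected. A vertex of class $j$ has degree strictly between $Mj$ and $M(j+1)$, the vertex $z$ has the largest degree, and the other new vertices have degree 2. Thus the automorphisms of $B$ induce exactly the class-preserving automorphisms of $R$.

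The sets $X_i\cup J_i\cup(J_i\times X_i)\cup P_0\cup\{z\}$ have constant size and form a path decomposition of $R$ together with $z$. Adding a bag of size 3 for each new path gives a tree decomposition of $B$. □

**Theorem 5** *Let $\Lambda$ be finite and $\Delta$ arbitrary. There is a constant $w$ such that, for every class $\mathcal C$ containing all biconnected graphs of treewidth at most $w$, the MINL problem for $\mathcal L(\mathcal C)$ is NP-hard.*

*Proof* Take a CNF formula with variables $x_1,\dots,x_n$, where $n\ge2$, no clause is empty, and no variable occurs twice in a clause. Let $B$ be the graph of Lemma 9, with all vertices labeled 1. All edges of the sample graphs will have label 1.

*Configurations.* A *configuration* is a tuple $c=(c_1,\dots,c_n)$ of colorings of $\Omega_1,\dots,\Omega_n$. A graph *realizes* $c$ if it consists of $B$ and pieces hanging at positions, where nothing hangs at a position of color 0, and the piece at a position of color $j\ge1$ has a vertex outside $B$ with label $j$. We use two such graphs. In $G(c)$, each position of color $j\ge1$ has one leaf labeled $j$. In $G'(c)$, it has one pendant triangle whose two new vertices are labeled $j$.

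A pattern is *standard* if it consists of $B$ and, at each position, at most one bridge variable leading to a leaf. It defines partial colorings $\pi_1,\dots,\pi_n$: a closed position has color 0, and a position with a leaf labeled $j$ has color $j$. The pattern is *full* if every $\pi_i$ is defined on exactly $m+1$ points. It *fits* $c$ if each $\pi_i$ fits $c_i$ with a sign $\varepsilon_i$, where $\sum_i\varepsilon_i=0$. We have the following fact.

**(∗)** A standard pattern which fits $c$ matches every graph in $\mathcal G[\mathcal C]$ that realizes $c$. A standard pattern which matches $G(c)$ fits $c$.

For the first statement, extend the given element of $\Gamma$ to an automorphism of $B$, and use the hanging pieces as parts. For the second, a match induces an automorphism of $B$. It sends closed positions to positions without a leaf, and it respects the labels of the leaves. Now apply Lemma 9.

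For an assignment $\mathbf b=(b_1,\dots,b_n)$, let $q_{\mathbf b}$ be the standard pattern with $\pi_i=\kappa_{b_i}$ in which the vertices of $B$ other than positions are closed. Every graph in $L(q_{\mathbf b})$ realizes a configuration whose $i$-th coloring extends $\kappa_{b_i}$. All colorings of this configuration are good.

*The sample.* Let $H_0=\{(s,t)\in D\mid s\text{ is even}\}$. The admissible signs are as follows.

| Subgroup | Signs admissible for $b$ | Signs admissible for $1-b$ |
|---|---|---|
| $\{0\}$ | 0, 1 | 0, 1 |
| $H_0$ | 0 | 0 |
| $\tau H_0$ | 1 | 1 |
| $\langle\tau d_b\rangle$ | 0 | 0, 1 |
| $\langle d_b\rangle$ | 1 | 0, 1 |

Let $S$ consist of $G(c)$ and $G'(c)$ for the following configurations.

- **(i)** For each $i$ and each good coloring $Y$: $c_i=Y$, and $c_k=Y_{\{0\}}$ for $k\ne i$.
- **(ii)** The configuration with $c_i=Y_{H_0}$ for all $i$.
- **(iii)** One configuration for each clause. If $x_i$ does not occur in the clause, then $c_i=Y_{H_0}$. If it occurs, let $b$ be the value which makes its literal false. Put $c_i=Y_{\langle d_b\rangle}$ for the first literal of the clause, and $c_i=Y_{\langle\tau d_b\rangle}$ for the others.

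Since $m$ is fixed, $S$ is constructed in polynomial time. It is covered by a single open vertex labeled 1.

*Claim 1. If $\mathbf b$ satisfies the formula, then $q_{\mathbf b}$ covers $S$.*

By Lemma 8, $\kappa_{b_i}$ fits $c_i$ in all these configurations. In (ii), all signs are 0. In (i), both signs are available at any index $k\ne i$. In (iii), both signs are available at the index of a true literal. So the sum can always be made 0, and (∗) applies.

*Claim 2. If a full standard pattern covers $S$, then the formula is satisfiable.*

By (i) and (∗), every $\pi_i$ fits every good coloring. Let $b_i$ and $\eta_i$ be given by Lemma 8(3). In a fit to (ii) we must have $\varepsilon_i=\eta_i$ for all $i$, so $\sum_i\eta_i=0$. Suppose that $\mathbf b$ falsifies a clause. In a fit to its configuration, the table forces $\varepsilon_i=\eta_i+1$ at the first literal and $\varepsilon_i=\eta_i$ at every other index. The sum is then 1, a contradiction.

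*Claim 3. If $p$ covers $S$ and is not a full standard pattern, then $L(q_{\mathbf b})\subsetneq L(p)$ for every $\mathbf b$.*

The graphs $G'(c)$ have no bridge, so $p$ has no constant bridge.

Suppose first that $p$ has a block. In a match to some $G(c)\in S$, this block is sent to $B$. The piece of $p$ hanging at any of its vertices is sent into at most one pendant edge. Hence $p$ is standard. By (i), every $\pi_i$ fits every good coloring. Since $p$ is not full, Lemma 8(3) shows that some $\pi_i$ does so with both signs. Thus $p$ fits every configuration of good colorings, and (∗) gives $L(q_{\mathbf b})\subseteq L(p)$. The configuration $c=(Y_{\tau H_0},Y_{H_0},\dots,Y_{H_0})$ consists of good colorings, but by the table $q_{\mathbf b}$ does not fit it. So $G(c)\in L(p)\setminus L(q_{\mathbf b})$.

Suppose next that $p$ has no block, so that all its edges are variables. In a match to $G(c)\in S$, the block $B$ lies in a single part. This part has at most two ports, and every other vertex of $p$ is a leaf of $G(c)$ adjacent to a port in $B$. Hence $p$ is a path of open vertices whose labels form a subsequence of $j,1,1,j'$ for some $j,j'\in\Lambda$. Every graph in $L(q_{\mathbf b})$ has a vertex labeled $j$ hanging at a position in $\Omega_1$, and one labeled $j'$ hanging at a position in $\Omega_2$. It is therefore matched by the path of bridge variables with labels $j,1,1,j'$, and hence by $p$. The inclusion is strict because $L(p)$ contains a tree. This proves Claim 3.

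Now let $p$ be minimal for $S$. If the formula is satisfiable, then $p$ is full and standard by Claims 1 and 3. The converse is Claim 2. Finally, $p$ is full and standard exactly when it has a block in which $n(m+1)$ positions are closed or carry a leaf. We can check this in polynomial time, because positions are recognized by their degrees in the block. One solution of the MINL problem thus decides satisfiability. □

**Corollary 3** *Assume P ≠ NP, and fix $\Lambda$ and $\Delta$. The statement that $\mathcal L(\mathcal C)$ is polynomial time inferable for every $\mathcal C$ satisfying (C1)–(C3) holds if and only if $\Lambda$ is infinite.*

*Proof* For infinite $\Lambda$, apply Theorem 4. For finite $\Lambda$, let $\mathcal C$ be the class of connected graphs of treewidth at most $w$. It satisfies (C1), it contains all cycles, and it satisfies (C3) by Lemma 2. By Theorem 5 and Lemma 1, $\mathcal L(\mathcal C)$ is not polynomial time inferable. □

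## 6 Conclusion and future work

We have shown that list isomorphism of blocks is the only obstacle to learning bp-graph patterns in polynomial time, provided that each pattern leaves some vertex label unused. This proviso is automatic for infinite alphabets. Unless P = NP, it cannot be removed for any finite alphabet, and the number of ports cannot be raised to three.

The treewidth bound in Theorem 5 is a large constant, and the reduction does not apply to planar or outerplanar graphs. For outerplanar graphs, Theorem 4 establishes Corollary 3 of Yamasaki et al. over infinite vertex alphabets, and for proper patterns over finite ones. For unrestricted outerplanar patterns over a finite alphabet, Sect. 5.1 shows that the published algorithm can fail, but we have not determined the complexity of the MINL problem. More generally, it remains open which minor-closed classes admit a polynomial time MINL algorithm over a given finite alphabet.
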